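# When Does Next-Token Prediction Learn Linear Representations? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models often encode a concept as a single direction. Jiang et al. (2024) introduced a latent concept model to explain this, and attributed linearity to the implicit bias of gradient descent. Their proof covers a one-concept subproblem and leaves the full next-token loss open. We analyze gradient flow on the full loss, with both embedding tables trained from a wide random initialization and with arbitrarily dependent concepts. We find a sharp threshold that depends only on which concepts appear together in contexts. If contexts specify $s$ of the $m$ concepts, the limiting representation is exactly linear and orthogonal when $s<(m+3)/4$, and it is not linear when $s>(m+3)/4$. In the original model, where every context occurs, linearity fails for all $m\ge2$. As $m$ grows, the token embeddings of that model concentrate on parities of exactly five concepts.

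## 1 Introduction

Someone who knows how "king" differs from "queen" can apply the same difference to "uncle" and obtain "aunt". People seem to treat an attribute as a change that does not depend on the object being changed.

Trained language models often behave in the same way. Flipping one concept of a word moves its embedding in a nearly fixed direction (Mikolov et al., 2013; Park et al., 2024). This *linear representation hypothesis* underlies much of the work on probing and steering such models.

Jiang et al. (2024) proposed a model in which the origin of linearity can be studied. A token is a vector of $m$ binary concepts, and a context specifies some of them. Each token and each context has a free embedding, and the embeddings are trained to predict the token from the context. The authors prove that gradient descent yields linearity on a subproblem with one concept, two contexts and an exponential loss. They set the full nonconvex problem aside and study it by simulation. The basic question therefore remains: **does training on the actual next-token loss converge to a linear representation?**

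The subproblem leaves out the interaction between concepts. If two concepts often appear together, a single feature encoding their product helps to predict both, and it may cost less norm than two separate features. There is also a technical obstacle. The labels are soft, whereas the standard implicit bias theorems for homogeneous models assume hard labels, and even then they give only a stationary point of a margin problem.

We answer the question for wide embeddings. Our contributions are as follows.

1. We define an overlap $\rho$ by counting contexts. If $\rho<1$, gradient flow converges to a linear representation whose concept directions are orthogonal, even when the concepts are dependent. If $\rho>1$, no limit of the flow is linear.

2. We identify what replaces linearity. If contexts specify a fraction $\theta$ of many concepts, the token embeddings concentrate on parities of degree $\lfloor 1/(1-\sqrt\theta)\rfloor$. In the model of Jiang et al., this degree is five.

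3. We show that linearity can be temporary. From a small initialization, a single run can be almost linear at any prescribed small loss and still have no linear limit.

4. To obtain these results, we prove that the flow reaches the *global* maximum margin in this soft-label model. We do not assume that the parameters or the gradients converge.

## 2 Related Works

**Origins of linearity.** Arora et al. (2016) and Korchinski et al. (2025) derive linear analogies from models of word co-occurrence. Yang et al. (2026) solve the dynamics of concept directions in linear networks, also using the Fourier modes of the cube. Zhao et al. (2026) observe that, under one-hot labels, semantic geometry can appear early in training and later disappear. We study the limit of softmax training with soft labels, and give a criterion for that limit to be linear.

**Implicit bias and training dynamics.** For homogeneous models with hard labels, Lyu and Li (2020) and Ji and Telgarsky (2020) obtain convergence to KKT points of the margin problem. We adapt the smoothed margin of the former and, like the latter, use o-minimality. Chizat and Bach (2020) obtain global optimality at infinite width under convergence assumptions. Morwani et al. (2024) use duality to find the Fourier features of max-margin networks on algebraic tasks. Ren and Li (2023) compare a finite-width contrastive model on hypercube data with decoupled dynamics, and bound the error by coupling it to the progress of training. We use this technique in Lemma B.1.

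**Comparison with Jiang et al. (2024), Zhao et al. (2024) and Garrod et al. (2025).** Our negative result does not contradict the theorems of Jiang et al. Contexts that specify a single concept have $\rho=0$, which lies on the linear side of the threshold. Zhao et al. (2024) prove that minimizers of the ridge-regularized loss approach a nuclear-norm program as the penalty vanishes. They use this path as a heuristic proxy for gradient descent; Thrampoulidis (2024) treats gradient descent when the context embeddings are frozen. We prove that the proxy is correct for the latent concept model, and we analyze the solutions of the program. Garrod et al. prove global convergence for balanced one-hot labels from an initialization that diagonalizes the dynamics exactly. In our setting the labels are soft and nonuniform, the initialization is random, and the dynamics are never exactly diagonal.

## 3 Problem Setup

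We use the latent conditional model of Jiang et al. (2024), written with signs. Let $m\ge2$. The set of tokens is $\mathcal C=\{\pm1\}^m$. Let $\mathcal T$ be a family of subsets of $[m]$, called *masks*, whose union is $[m]$. The set of contexts is
$$\mathcal D=\{d\in\{0,\pm1\}^m: T_d\in\mathcal T\},\qquad T_d:=\{i:d_i\neq0\}.$$
We write $c\sim d$ if $c_i=d_i$ for all $i\in T_d$. The default setting of Jiang et al. is the *complete family* $\mathcal T=2^{[m]}$. The *size-$s$ family* consists of all masks with $s$ elements.

Context $d$ has probability $\nu_d>0$. Its next-token distribution $p_d$ is any distribution whose support is exactly $\{c:c\sim d\}$. For example, the $p_d$ may be the conditionals of any positive Markov random field on the concepts. We call the data *symmetric* if every $p_d$ is uniform on its support and $\nu_d$ depends only on $T_d$.

The learner has embeddings $f(d),g(c)\in\mathbb R^k$, which form the rows of matrices $F$ and $G$. Put
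$$U=\begin{bmatrix}F\\G\end{bmatrix}\in\mathbb R^{n\times k},\qquad n=|\mathcal D|+2^m,\qquad Z=Z(U)=FG^\top .$$
Let $\pi_d$ be the softmax of row $d$ of $Z$. Up to an additive constant, the cross-entropy loss is
$$\ell=\ell(Z)=\sum_d\nu_d\,\mathrm{KL}(p_d\,\|\,\pi_d)>0 .$$
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letter $C$ denotes positive constants that depend only on the data $(m,\mathcal T,\nu,p)$ and may change between occurrences.

**Algorithm 3.1 (Training algorithm).** Run gradient flow $\dot U=-\nabla_U\ell$ from an *$(\alpha,\delta)$-isotropic* initialization, meaning that
$$\|\alpha^{-2}U(0)U(0)^\top-I_n\|\le\delta\le1/2 .$$

If the entries of $U(0)$ are independent $\mathcal N(0,\alpha^2/k)$, the square of the left side has mean $n(n+1)/k$. So the condition holds with probability at least $1-n(n+1)/(k\delta^2)$.

## 4 Main Results

By a *limit representation* we mean a limit point of $U(t)/\|U(t)\|$ as $t\to\infty$. The *steering vectors* of concept $i$ are
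$$D_ig(c)=g(c^{i\to1})-g(c^{i\to-1}),$$
where $c^{i\to\pm1}$ is $c$ with its $i$-th coordinate set to $\pm1$. We define $D_if(d)$ in the same way for $i\in T_d$. The first definition follows Jiang et al.

**Definition 4.1 (Linearity).** A representation is *linear* if for each $i$ there is $u_i\ne0$ such that every $D_ig(c)$ is a positive multiple of $u_i$. It is *matched* if every $D_if(d)$ is also a positive multiple of $u_i$.

**Definition 4.2 (Degree weights).** Let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat g(S)=2^{-m/2}\sum_c\chi_S(c)g(c)$. The weight of degree $j$ is
$$\omega_j=\sum_{|S|=j}\|\hat g(S)\|^2\big/\|G\|^2 .$$
These weights sum to one.

**Definition 4.3 (Overlap).** Let $N_S$ be the number of contexts with $S\subseteq T_d$, and write $N_i=N_{\{i\}}$. Define
$$\rho_S=\sum_{i\in S}\sqrt{N_S/N_i},\qquad\rho=\max_{|S|\ge2}\rho_S .$$

The ratio $N_S/N_i$ is the fraction of contexts specifying $i$ that specify all of $S$. The overlap does not depend on $\nu$ or $p$.

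**Theorem 4.4 (Threshold).** There are $\alpha_0,\delta_0>0$, depending only on the data, such that the following holds whenever $\alpha\ge\alpha_0$ and $\delta\le\delta_0$. Under Algorithm 3.1, $\ell\to0$ and $\|U\|\to\infty$. Moreover:

(a) **Small overlap.** If $\rho<1$, every limit representation is linear and matched. It has the form
$$g(c)=\sum_ic_iu_i,\qquad f(d)=2^{m/2}\sum_i\frac{d_i\,u_i}{\sqrt{N_i}},\tag{1}$$
where the $u_i$ are orthogonal and $\|u_i\|^2$ is proportional to $\sqrt{N_i}$.

(b) **Large overlap.** If $\rho>1$, no limit representation is linear.

For symmetric data, the same holds for every $\alpha>0$, with $\delta_0$ depending also on $\alpha$.

In particular, suppose that the entries of $U(0)$ are independent centered Gaussians of any fixed variance. Then $\alpha^2$ grows linearly in $k$, and the conclusions hold for arbitrary data with probability $1-O(1/k)$.

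**Corollary 4.5.** For the size-$s$ family, case (a) applies if $s<(m+3)/4$ and case (b) applies if $s>(m+3)/4$. For the complete family, case (b) applies for every $m\ge2$.

The next theorem describes the limit on the nonlinear side as well.

**Theorem 4.6 (Degree).** Let $m\to\infty$ along size-$s$ families with $s/m\to\theta\in(0,1)$, or along the complete families, for which we set $\theta=2/3$. For each $m$, take any $\nu$ and $p$, and any initialization covered by Theorem 4.4. If $1/(1-\sqrt\theta)$ is not an integer, then uniformly over all limit representations,
$$\omega_{j^*}\to1,\qquad\text{where}\quad j^*=\left\lfloor\frac1{1-\sqrt\theta}\right\rfloor .$$
For the complete families, $j^*=5$.

The degree therefore increases by one at $\theta=1/4,\,4/9,\,9/16,\dots$. When $j^*\ge2$, steering vectors of the *same* concept become orthogonal on average. Indeed, for independent uniform tokens $c,c'$, Parseval's identity gives
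$$\frac{\sum_i\mathbb E\langle D_ig(c),D_ig(c')\rangle}{\sum_i\mathbb E\|D_ig(c)\|^2}=\frac{\omega_1}{\sum_jj\,\omega_j}\to0 .$$

**Why can experiments still show linearity?** The main simulations of Jiang et al. use $k=m$, which is below the widths considered here. Finite training time provides a second explanation, which applies to wide models.

**Theorem 4.7 (Temporary linearity).** Take the complete family, with $\nu$ uniform and every $p_d$ uniform on its support. Fix $\varepsilon>0$ and a loss level $\ell_1>0$ below the loss at $Z=0$. If $\alpha$ is small enough, and $\delta$ is small enough given $\alpha$, then $\omega_1\ge1-\varepsilon$ when the loss reaches $\ell_1$. No limit representation of the same run is linear.

The link between training and geometry is a margin problem. For $\mu\ge0$, let $P_\mu$ be the set of matrices $Z$ such that, for every context $d$,
$$Z_{d,c}=Z_{d,c'}\ \text{ if }c,c'\sim d,\qquad Z_{d,c}-Z_{d,c'}\ge\mu\ \text{ if }c\sim d,\ c'\not\sim d .$$
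Define
$$\Lambda=\min\{\tfrac12\|U\|^2:Z(U)\in P_1\}=\min\{\|Z\|_*:Z\in P_1\}>0 .\tag{2}$$
The two minima agree for $k\ge2^m$, because $\|Z\|_*$ is the minimum of $\frac12(\|F\|^2+\|G\|^2)$ over all factorizations $Z=FG^\top$ (Srebro et al., 2004). This is the program of Zhao et al. (2024).

**Lemma 4.8 (Global maximum margin).** Under the assumptions of Theorem 4.4, and for every value of $\rho$, we have $\ell\to0$ and $\|U\|\to\infty$. Every limit representation is a positive multiple of a global minimizer of (2).

## 5 Training Dynamics and Proof Outline

The proof of Lemma 4.8 has two stages. In Stage 1, the flow stays close to a decoupled process until its margin is nearly optimal. In Stage 2, the margin converges to the exact optimum. We measure progress by
$$M=\max\{0,\log(1/\ell)\},\qquad\gamma=2\Lambda M/\|U\|^2 .$$
The goal is to show that $\gamma\to1$.

### 5.1 The training dynamics

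Let $R=-\nabla_Z\ell$, so that $R_{d,c}=\nu_d(p_d(c)-\pi_d(c))$. The flow is
$$\dot U=HU,\qquad H=\begin{bmatrix}0&R\\R^\top&0\end{bmatrix}.\tag{3}$$
It exists for all time because $R$ is bounded. It satisfies $\dot\ell=-\|\dot U\|^2$ and $\langle U,\dot U\rangle=2\langle R,Z\rangle$.

Write $U(0)=(U(0)U(0)^\top)^{1/2}O$ with $OO^\top=I_n$. Right multiplication by $O$ maps solutions of (3) to solutions and preserves all inner products between embeddings. Since $|\sqrt x-1|\le|x-1|$, we may assume from now on that
$$k=n,\qquad\|U(0)-\alpha I\|\le\alpha\delta,\qquad\tfrac12\alpha^2I\preceq U(0)U(0)^\top\preceq2\alpha^2I .$$

### 5.2 The decoupled dynamics

A sign vector $\sigma\in\{\pm1\}^m$ permutes contexts and tokens by coordinatewise multiplication. Let $\Pi_\sigma$ be the corresponding $n\times n$ permutation matrix, which is symmetric. Write $X^\sigma=\Pi_\sigma X\Pi_\sigma$ for $n\times n$ matrices, and $Z^\sigma_{d,c}=Z_{\sigma d,\sigma c}$ for $\mathcal D\times\mathcal C$ matrices. The loss need not be invariant under these maps, but every $P_\mu$ is.

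Let $\mathbb E_\sigma$ denote the uniform average. Using the matrix $H(t)$ of the true flow, define
$$\dot{\bar U}=\bar H\bar U,\qquad\bar H=\mathbb E_\sigma H^\sigma,\qquad\bar U(0)=\alpha I .$$
This process splits over parities. Define vectors supported on tokens and on contexts, respectively, by
$$v_S(c)=2^{-m/2}\chi_S(c),\qquad w_{T,S}(d)=2^{-|T|/2}\chi_S(d)\,\mathbb 1\{T_d=T\}\quad(S\subseteq T\in\mathcal T).$$
Together they form an orthonormal basis of $\mathbb R^n$. On the span $E_S$ of $v_S$ and the $w_{T,S}$, the matrix $\Pi_\sigma$ acts as the scalar $\chi_S(\sigma)$. Hence $\bar H$ preserves each $E_S$ and has the same entries as $H$ within it.

Write $r_{T,S}=w_{T,S}^\top Rv_S$ and $z_{T,S}=w_{T,S}^\top Zv_S$. Let $r_S$ and $z_S$ be the resulting vectors, indexed by the masks $T\supseteq S$. Then $\bar Uv_S=\alpha(x_Sv_S+\sum_Ty_{T,S}w_{T,S})$, where
$$\dot x_S=\langle r_S,y_S\rangle,\qquad\dot y_S=x_Sr_S,\qquad x_S(0)=1,\quad y_S(0)=0 .\tag{4}$$
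The same decomposition gives
$$\mathbb E_\sigma Z^\sigma=\sum_S\Big(\sum_Tz_{T,S}w_{T,S}\Big)v_S^\top,\qquad\|\mathbb E_\sigma Z^\sigma\|_*=\sum_S\|z_S\| .\tag{5}$$

### 5.3 Stage 1

**Lemma 5.1 (Informal version of Lemma B.3).** For each $\varepsilon>0$, if $\alpha$ is large and $\delta$ is small, then $\gamma>1-\varepsilon$ at some time.

Every parity is present at initialization, and (4) forces it to grow at least as fast as its accumulated gradient. By duality, some parity accumulates gradient at the rate corresponding to the optimal margin. A flow whose margin stayed suboptimal would grow more slowly than that parity, which is impossible.

This argument requires $U\approx\bar U$ over a very long time. We therefore apply Gronwall's inequality in the variable
$$\tau(t)=\int_0^t\|R\| .$$
This variable is bounded in terms of $\|U\|/\alpha$, however much time has passed.

### 5.4 Stage 2

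**Lemma 5.2 (Informal version of Lemmas C.1 and C.2).** A small correction of $\gamma$ is nondecreasing. Its limit belongs to a finite set that does not depend on $\alpha$, $\delta$ or $k$.

A margin close enough to $1$ must therefore converge to $1$. Stage 2 makes no use of the decoupled process, so the two processes are free to separate.

It remains to analyze (2). Adding the parity $\chi_S$ raises the margin of all $|S|$ of its concepts at once. To first order, the norm saved in the linear features is $\rho_S$ times the norm spent on the parity. Appendix D makes this comparison global and proves Theorems 4.4 and 4.6. Appendix E proves Theorem 4.7.

## 6 Conclusion and Discussion

In the latent concept model with wide embeddings, gradient flow produces linear representations when the overlap is below one, and nonlinear representations when it is above one. The frequencies of contexts and the dependence between concepts play no role in this criterion. When every context occurs, the asymptotic implicit bias works against linearity.

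Our results concern gradient flow on the population loss and require $k\ge n$. The constants $\alpha_0$ and $\delta_0$ are not explicit, because they depend on the gap in Lemma C.2. We do not treat narrow embeddings, small initialization on nonsymmetric data, or the boundary case $\rho=1$.

## Appendix A. Loss and Gradient Estimates

The first lemma compares the loss with the polyhedra $P_\mu$. Let $q=\sum_d\nu_d\sum_{c\not\sim d}\pi_d(c)$ be the probability of predicting an inconsistent token. Note that $q\le C\|R\|$.

**Lemma A.1.** For every $U$, with $Z=Z(U)$, the following hold.

(a) $\mathrm{dist}(Z,P_M)\le C(1+\ell)$, and $\Lambda M\le\frac12\|U\|^2+C$.

(b) $\langle R,Z-Y\rangle\le C\|R\|$ for all $Y\in P_M$, and $\langle R,Y\rangle\ge q$ for all $Y\in P_1$.

(c) $\min\{\ell,1\}\le C\|R\|$.

(d) If $\ell\le1$, then $\langle R,Z\rangle\ge\ell M-C\|R\|$.

The second lemma uses the conservation law of two-layer models (Du et al., 2018) to bound the speed of training from below, as in Min et al. (2021). Put $\eta=(\delta+\alpha^{-2})^{1/2}$.

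**Lemma A.2.** Along the flow,
$$\|U\|\ge\alpha,\qquad\|\dot U\|^2\ge\tfrac12\alpha^2\|R\|^2,\qquad1+\ell\le C\alpha^2\eta^2,\qquad\tau\le C\big(\eta^2+\|U\|^2/\alpha^2\big).$$
Moreover, $\ell\to0$ and $\|U\|\to\infty$.

### Omitted proofs of this section

*Proof of Lemma A.1.* (a) The cross-entropy is at most $\ell+m$, and each of its terms is nonnegative. Also, $\mathrm{KL}(p_d\|\pi_d)\ge-\log\sum_{c\sim d}\pi_d(c)\ge\sum_{c\not\sim d}\pi_d(c)$. These two facts give
$$-C(1+\ell)\le\log\pi_d(c)\le0\quad(c\sim d),\qquad\log\pi_d(c)\le-M+C\quad(c\not\sim d).\tag{6}$$
Write $Z_{d,c}=\log\pi_d(c)+\beta_d$. Define $Y_{d,c}=\beta_d$ for $c\sim d$, and $Y_{d,c}=\min\{Z_{d,c},\beta_d-M\}$ otherwise. Then $Y\in P_M$ and $\|Z-Y\|\le C(1+\ell)$. If $M>0$, then $\ell<1$, and $\Lambda M\le\|Y\|_*\le\|Z\|_*+C\le\frac12\|U\|^2+C$.

(b) Let $W_{d,c}=\log p_d(c)$ for $c\sim d$, and $W_{d,c}=-m$ otherwise. For $Y\in P_M$,
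$$\ell(Y+W)\le\log(1+2^me^{-m-M})\le e^{-M}\le\ell(Z).$$
Since $\ell$ is convex in $Z$, we get $\langle R,Y+W-Z\rangle\ge0$. Hence $\langle R,Z-Y\rangle\le\|W\|\|R\|$.

For the second claim, the rows of $R$ sum to zero. We may therefore shift each row of $Y\in P_1$ so that it vanishes on consistent tokens. The other entries are then at most $-1$, and the corresponding entries of $R$ are $-\nu_d\pi_d(c)$.

(c) From $\log x\le x-1$,
$$\mathrm{KL}(p_d\|\pi_d)\le\sum_{c\not\sim d}\pi_d(c)+\sum_{c\sim d}\frac{(p_d(c)-\pi_d(c))^2}{\pi_d(c)} .$$
Let $r_0=\frac12\min_{c\sim d}\nu_dp_d(c)$. The denominators are at least $1/C$ if $\|R\|\le r_0$, and by (6) also if $\ell\le1$. In either case,
$$\ell\le q+C\|R\|^2\le C\|R\| .\tag{7}$$
If $\|R\|>r_0$, claim (c) is immediate.

(d) By (6) and (7),
$$\langle R,Z\rangle=\sum_{d,c}R_{d,c}\log\pi_d(c)\ge qM-C\|R\|\ge\ell M-C\|R\|^2M-C\|R\| .$$
Pinsker's inequality gives $\|R\|^2\le2\ell$. Hence $\|R\|M\le\sqrt{2\ell}\log(1/\ell)\le2$, and the claim follows. ∎

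*Proof of Lemma A.2.* By (3), $G^\top G-F^\top F$ is constant. The kernel of $F(0)$ has dimension $2^m$, and every $v$ in it satisfies
$$\|G(t)v\|^2\ge\|G(0)v\|^2=\|U(0)v\|^2\ge\tfrac12\alpha^2\|v\|^2 .$$
Since $G$ has $2^m$ rows, it follows that $GG^\top\succeq\frac12\alpha^2I$. This gives $\|U\|\ge\alpha$ and $\|\dot U\|^2\ge\|RG\|^2\ge\frac12\alpha^2\|R\|^2$.

Next, $\|Z(0)\|\le\alpha^2\delta$. So the initial loss $\ell_0$ satisfies $1+\ell\le1+\ell_0\le C(1+\alpha^2\delta)=C\alpha^2\eta^2$.

By Lemma A.1(c), $-\dot\ell\ge\alpha^2\|R\|\min\{\ell,1\}/C$. Therefore
$$\tau(t)\le\frac C{\alpha^2}\int_{\ell(t)}^{\ell_0}\frac{dx}{\min\{x,1\}}\le\frac{C(\ell_0+M(t))}{\alpha^2},$$
and Lemma A.1(a) gives the bound on $\tau$. Finally, $-\dot\ell\ge\alpha^2\min\{\ell,1\}^2/C$. Hence $\ell\to0$ and $M\to\infty$, and Lemma A.1(a) gives $\|U\|\to\infty$. ∎

## Appendix B. Stage 1

The set $P_1$ and the nuclear norm are convex and invariant under sign flips. By averaging, we can fix $Z^*\in P_1$ that is invariant under all sign flips and has $\|Z^*\|_*=\Lambda$.

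**Lemma B.1 (Tracking).** At all times, $\|U-\bar U\|\le C\alpha\eta\,e^{2\tau}$.

**Lemma B.2 (Growth of parities).** For every $S$, the function $x_S$ is nondecreasing and $\|\int_0^tr_S\|\le1+\log x_S(t)$. Consequently,
$$\int_0^t\langle R,Z^*\rangle\le\Lambda\Big(1+\log\frac{\|\bar U(t)\|}\alpha\Big).$$

**Lemma B.3 (Stage 1).** For each $\varepsilon\in(0,1)$ there is $\eta_0>0$, depending only on $\varepsilon$ and the data, such that $\eta\le\eta_0$ implies $\gamma(t)>1-\varepsilon$ for some $t$.

### Omitted proofs of this section

*Proof of Lemma B.1.* Fix $\sigma$ and put $\Delta=U-U^\sigma$. Since $\dot U^\sigma=H^\sigma U^\sigma$,
$$2\dot\Delta=(H+H^\sigma)\Delta+(H-H^\sigma)(U+U^\sigma).$$
The symmetric part of $\Delta(U+U^\sigma)^\top$ is $UU^\top-(UU^\top)^\sigma$. Hence
$$\frac d{dt}\|\Delta\|^2\le2\|R\|\|\Delta\|^2+2\langle R-R^\sigma,Z-Z^\sigma\rangle=2\|R\|\|\Delta\|^2+4\langle R,Z-Z^\sigma\rangle .$$
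Choose $Y\in P_M$ with $\|Z-Y\|\le C(1+\ell)$. Since $Y^\sigma\in P_M$, Lemmas A.1(b) and A.2 give
$$\langle R,Z-Z^\sigma\rangle=\langle R,Z-Y^\sigma\rangle+\langle R,Y^\sigma-Z^\sigma\rangle\le C(1+\ell)\|R\|\le C\alpha^2\eta^2\|R\| .$$
Also $\|\Delta(0)\|\le2\alpha\delta\le2\alpha\eta$. Gronwall's inequality now yields $\|\Delta\|\le C\alpha\eta e^\tau$.

Put $X=\mathbb E_\sigma U^\sigma$. Then $\|U^\sigma-X\|=\|U-X\|\le C\alpha\eta e^\tau$, and
$$\frac d{dt}(X-\bar U)=\bar H(X-\bar U)+\mathbb E_\sigma\big[H^\sigma(U^\sigma-X)\big].$$
Both $\bar H$ and $H^\sigma$ have operator norm at most $\|R\|$. A second use of Gronwall's inequality gives $\|X-\bar U\|\le e^\tau(\alpha\delta+C\alpha\eta\tau)$. Adding the bounds on $\|U-X\|$ and $\|X-\bar U\|$ proves the lemma. ∎

*Proof of Lemma B.2.* If $S\subseteq T_d$ and $c\sim d$, then $\chi_S(d)\chi_S(c)=1$. Therefore, whatever $p$ and $\nu$ are,
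$$r_{T,S}=2^{-(m+|T|)/2}\sum_{d:\,T_d=T}\nu_d\sum_c\pi_d(c)\big(1-\chi_S(d)\chi_S(c)\big)\ge0 .\tag{8}$$
We drop the index $S$. By (4), $x^2-\|y\|^2=1$, so $x\ge1$. It follows that $y\ge0$ entrywise and that $\dot x\ge0$. Now
$$r=\frac{\dot y}x=\frac d{dt}\Big(\frac yx\Big)+\frac yx\cdot\frac{\dot x}x .$$
Since $\|y\|\le x$ and $\dot x\ge0$, integration gives $\|\int_0^tr\|\le1+\log x(t)$.

By (5), $\langle R,Z^*\rangle=\sum_S\langle r_S,z_S^*\rangle$ and $\sum_S\|z_S^*\|=\Lambda$. The last claim follows because $x_S\le\|\bar U\|/\alpha$. ∎

*Proof of Lemma B.3.* Apply Lemma A.1(b) with $Y=MZ^*\in P_M$. This gives
$$\frac d{dt}\log\|U\|=\frac{2\langle R,Z\rangle}{\|U\|^2}\le\frac\gamma\Lambda\langle R,Z^*\rangle+\frac{C\|R\|}{\|U\|^2},\qquad\text{where }\langle R,Z^*\rangle\ge q\ge0 .\tag{9}$$
Choose $B$ with $\varepsilon\log B>3+\frac12\log(2n)$. Let $t_B$ be the first time at which $\|U\|=B\alpha$. This time exists because $\|U(0)\|\le\sqrt{2n}\,\alpha$ and $\|U\|\to\infty$.

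For $\eta\le1$, Lemma A.2 gives $\tau(t_B)\le CB^2$. Hence, if $\eta_0$ is small enough, Lemma B.1 gives $\|\bar U(t_B)\|\le2B\alpha$. The integral of the last term of (9) over $[0,t_B]$ is at most $CB^2\alpha^{-2}\le CB^2\eta^2$, which is at most $1$ for small $\eta_0$.

Suppose that $\gamma\le1-\varepsilon$ on $[0,t_B]$. Integrating (9) and applying Lemma B.2, we obtain
$$\log B-\tfrac12\log(2n)\le(1-\varepsilon)\big(1+\log(2B)\big)+1\le(1-\varepsilon)\log B+3 .$$
This contradicts the choice of $B$. ∎

## Appendix C. Stage 2

**Lemma C.1 (Monotonicity).** There is $b=C/\alpha$ such that $\tilde\gamma=2\Lambda M/(\|U\|+b)^2$ is nondecreasing once $\ell<1$. Both $\gamma$ and $\tilde\gamma$ converge to the same limit $\gamma_\infty\in(0,1]$.

**Lemma C.2 (Gap).** There is $\varepsilon_*\in(0,1)$, depending only on the data, such that $\gamma_\infty>1-\varepsilon_*$ implies $\gamma_\infty=1$.

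The second lemma rests on two published results. The real field with the exponential function is o-minimal (Wilkie, 1996). A $C^1$ function $h:\mathbb R^N\to\mathbb R$ definable in an o-minimal structure has finitely many *asymptotic critical values* (D'Acunto, 2000). These are the finite limits of $h(x_j)$ along sequences with $\|x_j\|\to\infty$ and $\|x_j\|\,\|\nabla h(x_j)\|\to0$.

### Omitted proofs of this section

*Proof of Lemma C.1.* Suppose $\ell<1$. By Lemmas A.1(d) and A.2, for a suitable $b=C/\alpha$,
$$\langle U,\dot U\rangle=2\langle R,Z\rangle\ge2\ell M-b\|\dot U\| .\tag{10}$$
Thus $(\|U\|+b)\|\dot U\|\ge2\ell M$, and
$$\dot M=\frac{\|\dot U\|^2}\ell\ge\frac{2M\|\dot U\|}{\|U\|+b}\ge2M\frac d{dt}\log(\|U\|+b).$$
So $\tilde\gamma$ is positive and nondecreasing. The remaining claims follow from $\|U\|\to\infty$ and Lemma A.1(a). ∎

*Proof of Lemma C.2.* On $\mathbb R^{n\times n}$, define
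$$h(U)=\frac{-\log\ell(Z(U))}{1+\|U\|^2}.$$
This function is smooth, is definable in the real exponential field, and depends only on the data. Along the flow it tends to $h_\infty=\gamma_\infty/(2\Lambda)$. It suffices to show that $h_\infty$ is an asymptotic critical value, since $\gamma_\infty$ then lies in a fixed finite set.

Put $V=\dot U/\ell$, which is the gradient of $-\log\ell$. We claim that $\liminf\|V\|/\|U\|\le2h_\infty$. Otherwise, for some $\varepsilon>0$ and all large $t$,
$$\dot M=\|V\|\|\dot U\|\ge(h_\infty+\varepsilon)\frac d{dt}\|U\|^2,$$
which contradicts $M/\|U\|^2\to h_\infty$.

Choose times tending to infinity at which $\|V\|\le(2h_\infty+o(1))\|U\|$. At these times, (10) gives
$$\langle U,V\rangle\ge2M-b\|V\|\ge(2h_\infty-o(1))\|U\|^2 .$$
Expanding the square, we get $\|V-2h_\infty U\|^2=o(\|U\|^2)$. Since $\nabla h=(V-2hU)/(1+\|U\|^2)$, it follows that $\|U\|\|\nabla h\|\to0$ along these times. ∎

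*Proof of Lemma 4.8.* We first show that $\gamma_\infty=1$.

For general data, apply Lemma B.3 with $\varepsilon=\varepsilon_*/2$. At the time it provides, $M>0$ and hence $\ell<1$. Lemma C.1 and the bound $\|U\|\ge\alpha$ give
$$\gamma_\infty\ge(1-\varepsilon_*/2)(1+C/\alpha^2)^{-2}.$$
For large $\alpha_0$, this exceeds $1-\varepsilon_*$. Lemma C.2 then gives $\gamma_\infty=1$.

For symmetric data and any $\alpha>0$, first take $U(0)=\alpha I$. Each $U^\sigma$ solves the same initial value problem as $U$, so $U=U^\sigma=\bar U$. The sign flips outside $T_d$ fix $d$ and act transitively on its consistent tokens. Hence $\pi_d$ is constant on these tokens, and
$$\|R\|\le\sum_{d,c}|R_{d,c}|=2q\le2\langle R,Z^*\rangle .$$
By (9), for any $\varepsilon>0$ and all large $t$, we have $\frac d{dt}\log\|U\|\le(\gamma_\infty+\varepsilon)\langle R,Z^*\rangle/\Lambda$. Lemma B.2 now gives $\log\|U\|\le(\gamma_\infty+\varepsilon)\log\|U\|+O(1)$. Therefore $\gamma_\infty=1$, and $\tilde\gamma>1-\varepsilon_*$ at some finite time. By continuous dependence on the initial condition, this inequality also holds for all sufficiently small $\delta$. Lemmas C.1 and C.2 again give $\gamma_\infty=1$.

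Finally, let $\hat U$ be a limit representation. Dividing the distance bound in Lemma A.1(a) by $\|U\|^2$ and passing to the limit shows that $Z(\hat U)\in P_{1/(2\Lambda)}$. So $\sqrt{2\Lambda}\,\hat U$ is feasible for (2) and has objective value $\Lambda$. ∎

## Appendix D. The Max-Margin Representations

### D.1 Reduction to Fourier coefficients

Given $Z$, put $a_{T,S}=2^{1-(m+|T|)/2}z_{T,S}$. By (5),
$$(\mathbb E_\sigma Z^\sigma)_{d,c}=\tfrac12\sum_{S\subseteq T_d}a_{T_d,S}\,(-1)^{|S\cap A|},\qquad A=\{i\in T_d:c_i\ne d_i\}.$$
This matrix belongs to $P_1$ if and only if
$$\sum_{S\subseteq T:\ |S\cap A|\text{ odd}}a_{T,S}\ge1\qquad\text{for all }\emptyset\ne A\subseteq T\in\mathcal T .\tag{11}$$
Its nuclear norm is $2^{m/2-1}K(a)$, where
$$K(a)=\sum_S\kappa_S(a),\qquad\kappa_S(a)=\Big(\sum_{T\supseteq S}2^{|T|}a_{T,S}^2\Big)^{1/2}.$$
Note that $\sum_{T\supseteq S}2^{|T|}=N_S$. The *linear point* has $a_{T,\{i\}}=1$ and all other coefficients zero. It satisfies (11), and its cost is $K=\sum_i\sqrt{N_i}$.

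**Lemma D.1.** Let $U$ minimize (2), and put $\hat f(T,S)=F^\top w_{T,S}$. The coefficients $a$ of $Z(U)$ minimize $K$ subject to (11). For every $S$,
$$\|\hat g(S)\|^2=\sum_T\|\hat f(T,S)\|^2=2^{m/2-1}\kappa_S(a),$$
and every $\hat f(T,S)$ is a multiple of $\hat g(S)$.

**Lemma D.2.** Every $a$ satisfying (11) obeys $\sum_i\sqrt{N_i}\le\sum_S\rho_S\,\kappa_S(a)$.

**Lemma D.3.** If $U$ is linear and $Z(U)\in P_1$, then $\hat g(S)=0$ whenever $|S|\ge2$.

#### Omitted proofs of this subsection

*Proof of Lemma D.1.* We have $z_{T,S}=\langle\hat f(T,S),\hat g(S)\rangle$ and $\mathbb E_\sigma Z^\sigma\in P_1$. By (5), the Cauchy–Schwarz inequality, the AM–GM inequality and Parseval's identity,
$$\Lambda\le\sum_S\|z_S\|\le\sum_S\|\hat g(S)\|\Big(\sum_T\|\hat f(T,S)\|^2\Big)^{1/2}\le\tfrac12\|U\|^2=\Lambda .$$
The claims are the equality conditions of these three inequalities. ∎

*Proof of Lemma D.2.* Take (11) with $A=\{i\}$, multiply it by $2^{|T|}/\sqrt{N_i}$, and sum over all pairs $i\in T\in\mathcal T$. This gives
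$$\sum_i\sqrt{N_i}\le\sum_S\Big(\sum_{i\in S}N_i^{-1/2}\Big)\sum_{T\supseteq S}2^{|T|}a_{T,S}.$$
By Cauchy–Schwarz, the last sum over $T$ is at most $\sqrt{N_S}\,\kappa_S(a)$. ∎

*Proof of Lemma D.3.* Apply the constraints of $P_1$ to a token $c\sim d$ and to the token obtained by flipping its $i$-th concept. They show that $\langle f(d),u_i\rangle$ has the sign of $d_i$, and is zero when $d_i=0$.

Fix $i\neq j$ and a mask $T\ni i$. If $j\notin T$, some $f(d)$ is orthogonal to $u_j$ but not to $u_i$. If $j\in T$, the inner products of $f(d)$ with $u_i$ and $u_j$ take all four sign patterns. In both cases, $u_i$ and $u_j$ are linearly independent.

The vector $D_iD_jg(c)=D_jD_ig(c)$ lies in the span of $u_i$ and in the span of $u_j$, so it is zero. Hence $\hat g(S)=0$ for every $S$ containing both $i$ and $j$. ∎

### D.2 The threshold

*Proof of Theorem 4.4.* By Lemma 4.8, it suffices to prove the claims for a minimizer $U$ of (2). Let $a$ be its coefficients.

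(a) Comparison with the linear point and Lemma D.2 give
$$\sum_S\kappa_S(a)\le\sum_i\sqrt{N_i}\le\sum_S\rho_S\,\kappa_S(a).$$
We have $\rho_S=1$ for singletons and $\rho_S<1$ for all other $S$. Hence $\kappa_S(a)=0$ unless $|S|=1$. Then (11) forces $a_{T,\{i\}}\ge1$, and minimality forces equality. Put $u_i=2^{-m/2}\hat g(\{i\})$. Lemma D.1 gives
$$g(c)=\sum_ic_iu_i,\qquad\|u_i\|^2=2^{-m/2-1}\sqrt{N_i},\qquad f(d)=\sum_i\frac{d_i\,u_i}{2\|u_i\|^2},$$
which is (1).

To prove orthogonality, fix $i\ne j$ and a mask $T\ni j$. Let $T_d=T$ and $c\sim d$, and let $c'$ be $c$ with concept $i$ flipped. Then
$$Z_{d,c}-Z_{d,c'}=\mathbb 1\{i\in T\}+c_i\sum_{l\in T\setminus\{i\}}d_l\frac{\langle u_l,u_i\rangle}{\|u_l\|^2}.$$
Since $Z\in P_1$, the left side is at least $\mathbb 1\{i\in T\}$. So the last term is nonnegative for every choice of the signs $d_l$. Each of its coefficients must therefore vanish, and in particular $\langle u_j,u_i\rangle=0$.

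(b) Suppose that $U$ is linear. By Lemmas D.1 and D.3, $\kappa_S(a)=0$ for $|S|\ge2$. Then (11) gives $a_{T,\{i\}}\ge1$, so $K(a)\ge\sum_i\sqrt{N_i}$.

Choose $S$ with $\rho_S>1$, and let $0<\varepsilon\le1/2$. Modify the linear point on each mask $T\supseteq S$ by setting the coefficient of $S$ to $\varepsilon$, and the coefficient of $\{i\}$ to $1-\varepsilon$ for every $i\in S$. If $|A|=1$, the left side of (11) is still $1$. If $|A|\ge2$, it is at least $2(1-\varepsilon)\ge1$. So the new point is feasible. Its cost differs from $\sum_i\sqrt{N_i}$ by
$$\varepsilon\sqrt{N_S}+\sum_{i\in S}\Big(\sqrt{N_i-(2\varepsilon-\varepsilon^2)N_S}-\sqrt{N_i}\Big)=\varepsilon\sqrt{N_S}\,(1-\rho_S)+O(\varepsilon^2).$$
This is negative for small $\varepsilon$, contradicting the minimality of $a$. ∎

*Proof of Corollary 4.5.* For the size-$s$ family and $|S|=j\le s$, we have $N_S=2^s\binom{m-j}{s-j}$, while $N_S=0$ for $j>s$. For the complete family, $N_S=2^j3^{m-j}$. In the two cases, respectively,
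$$\rho_S=j\prod_{l=1}^{j-1}\sqrt{\frac{s-l}{m-l}}\qquad\text{and}\qquad\rho_S=j\,(2/3)^{(j-1)/2}.\tag{12}$$
In the first case, pairs have $\rho_S=\beta:=2\sqrt{(s-1)/(m-1)}$. Since $j\le2^{j-1}$, every $S$ with $j\ge2$ has $\rho_S\le\beta^{j-1}$. So $\rho<1$ when $\beta<1$ and $\rho>1$ when $\beta>1$, which are the stated conditions on $s$. In the second case, pairs have $\rho_S=2\sqrt{2/3}>1$. ∎

### D.3 The degree

*Proof of Theorem 4.6.* Put $\varphi_j=j\theta^{(j-1)/2}$. For $j\ge2$, the ratio $\varphi_j/\varphi_{j-1}$ exceeds one exactly when $j<1/(1-\sqrt\theta)$, and by assumption it never equals one. Since $\varphi_0=0$ and $\varphi_j\to0$,
$$\sup_{j\ne j^*}\varphi_j<\varphi_{j^*}.\tag{13}$$
By (12), $\rho_S\to\varphi_{|S|}$ for each fixed value of $|S|$. Also, for large $m$, we have $\rho_S\le|S|\,\bar\theta^{(|S|-1)/2}$ with a fixed $\bar\theta<1$. Hence $\max_S|\rho_S-\varphi_{|S|}|\to0$.

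In both families, all the $N_i$ are equal. Let $K^*$ be the minimum of $K$ subject to (11). By Lemmas 4.8, D.1 and D.2, every limit representation satisfies
$$\sum_j\omega_j\varphi_j\ge\frac{m\sqrt{N_1}}{K^*}-o(1).$$
In view of (13), it remains to prove that
$$K^*\le(1+o(1))\,m\sqrt{N_1}/\varphi_{j^*}.\tag{14}$$
For $j^*=1$, the linear point gives (14). Suppose that $j=j^*\ge2$, and fix $\theta'\in(0,\theta)$. On masks of size $t<\theta'm$, keep the coefficients of the linear point. On masks of size $t\ge\theta'm$, set
$$a_{T,S}=\binom{t-1}{j-1}^{-1}\ \text{ for }|S|=j,\qquad a_{T,\{i\}}=\frac{2j}t,$$
and set all other coefficients to zero.

*Feasibility.* Consider a mask of size $t\ge\theta'm$, and let $u=|A|$. If $u\ge t/(2j)$, the singletons alone give (11). Otherwise, the $j$-sets meeting $A$ in exactly one element contribute
$$u\binom{t-u}{j-1}\Big/\binom{t-1}{j-1}\ge u\Big(1-\frac{(u-1)(j-1)}{t-1}\Big).$$
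The inequality is a union bound: the ratio of binomial coefficients is the probability that a random $(j-1)$-subset of $t-1$ elements avoids $u-1$ given elements. The right side equals $1$ for $u=1$, and it is at least $u/2\ge1$ for $2\le u<t/(2j)$.

*Cost.* For fixed $|S|$, we have $N_S=(\theta^{|S|}+o(1))|\mathcal D|$. Only $o(|\mathcal D|)$ contexts have masks smaller than $\theta'm$; for the complete family, this is the law of large numbers. Hence $\kappa_{\{i\}}^2=o(|\mathcal D|)$, and the singletons cost $o(m\sqrt{N_1})$ in total. The sets $S$ of size $j$ cost at most
$$\binom mj\sqrt{N_S}\Big/\binom{\lceil\theta'm\rceil-1}{j-1}=(1+o(1))\,\frac{m\sqrt{N_1}}{\varphi_j}\Big(\frac\theta{\theta'}\Big)^{j-1}.$$
Letting $\theta'\uparrow\theta$ proves (14). Finally, $5<1/(1-\sqrt{2/3})<6$, so $j^*=5$ for the complete families. ∎

## Appendix E. Temporary Linearity

*Proof of Theorem 4.7.* The data are symmetric, so the claim about limit representations follows from Theorem 4.4 and Corollary 4.5. The loss decreases strictly, so the time $t_1$ at which it reaches $\ell_1$ depends continuously on the initialization. It therefore suffices to treat $U(0)=\alpha I$ and to show that $\omega_1(t_1)\to1$ as $\alpha\to0$. In this proof, $C$ may also depend on $\ell_1$.

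As in Appendix C, $U=\bar U$. By permutation symmetry, all the $x_{\{i\}}$ are equal.

Let $L$ be the restriction of $U/\alpha$ to $E_S$, and let $J=2v_Sv_S^\top-I$ on $E_S$. The conservation law gives $L^\top JL=J$, and hence $LJL^\top=J$. Thus $LL^\top=2(Lv_S)(Lv_S)^\top-J$, which means that
$$\|\hat g(S)\|^2=\alpha^2(2x_S^2-1),\qquad z_S=2\alpha^2x_Sy_S .\tag{15}$$
Also, (4) gives $\frac d{dt}\log x_S\le\|r_S\|$, and (8) gives $x_\emptyset\equiv1$.

*Leaving the origin.* At $Z=0$, (8) gives $\|r_S\|=2^{-m/2}\sqrt{N_S}/|\mathcal D|$ for $S\ne\emptyset$. Let $\lambda$ be this value for singletons. For $|S|\ge2$, the value is at most $\sqrt{2/3}\,\lambda<0.82\lambda$.

Choose $\zeta>0$ such that $\|Z\|\le\zeta$ implies both $\ell>\ell_1$ and $\|r_S-r_S(0)\|\le0.01\lambda$ for all $S$. Let $t_0<t_1$ be the first time at which $\|Z\|=\zeta$. By (15) and the identity $\|y_S\|^2=x_S^2-1$, we have $x_{\{i\}}(t_0)\le C/\alpha$. Lemma B.2 then gives $0.99\lambda t_0\le\log(1/\alpha)+C$. So for $|S|\ge2$,
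$$\log x_S(t_0)\le0.83\lambda t_0\le0.85\log(1/\alpha)+C .$$
It follows that $\|z_S(t_0)\|\le C\alpha^{0.3}$ for these $S$. Since $\sum_S\|z_S(t_0)\|^2=\zeta^2$, we get $x_{\{i\}}(t_0)\ge1/(C\alpha)$ for small $\alpha$. Because $x_{\{i\}}$ is nondecreasing, $\|\hat g(\{i\})\|^2\ge1/C$ for all $t\ge t_0$.

*Reaching the loss level.* For signs $e_i\in\{\pm1\}$, we have $1-\prod_{i\in S}e_i\le\sum_{i\in S}(1-e_i)$. So (8) gives $\|r_S\|\le\sum_{i\in S}\|r_{\{i\}}\|$, and hence $\|R\|^2=\sum_S\|r_S\|^2\le C\sum_i\|r_{\{i\}}\|^2$. On $[t_0,t_1]$, Lemma A.1(c) gives $\|R\|\ge1/C$, and therefore
$$-\dot\ell\ge\|RG\|^2=\sum_S\|r_S\|^2\|\hat g(S)\|^2\ge\|R\|^2/C\ge\|R\|/C .$$
Thus $\int_{t_0}^{t_1}\|R\|\le C$, and each $x_S$ grows by at most a constant factor on this interval. At time $t_1$, (15) gives $\|\hat g(S)\|^2\le C\alpha^{0.3}$ for $|S|\ne1$, while $\|\hat g(\{i\})\|^2\ge1/C$. Hence $\omega_1(t_1)\ge1-C\alpha^{0.3}$. ∎
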